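\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf Nearly Minimax Optimal Explore-Exploit Strategies\\ on Multi-Star Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $K$ agents that face the same $N$-armed stochastic bandit for $T$ steps on a multi-star network with $m$ center agents. The only communication is that an agent's latest choice and reward reach its neighbors with probability $p$. For $p<1$, existing bounds on group regret have a $\log T$ term that grows linearly with $K-m$, and in the worst case they are no better than the regret of isolated agents. We design heterogeneous sampling rules that replace the factor $K-m$ by an absolute constant, with a remainder that is bounded uniformly in the horizon and the reward gaps. We also prove that no strategy does substantially better in the worst case. For all $K$, $N$, $T$, $p>0$ and $m<K$, the minimax group regret is, up to logarithmic factors, the smaller of $KT$ and
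\[
\sqrt{NKT}+K\min\{t_1,\sqrt{Nt_1}\}+K^{2/3}N^{1/3}\sqrt{t_2},
\]
where $t_1=\min\{T,1/p\}$ and $t_2=\min\{T,N/(mp)\}$. The last term is the cost of having few center agents, and it can dominate even when every broadcast succeeds.
\end{abstract}

\begin{IEEEkeywords}
Multi-agent bandits, heterogeneous strategies, probabilistic communication, minimax regret
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{A}{group} that learns by trial and error can divide the cost of exploring among its members, provided they can tell one another what they have found. In robot teams and server networks this ability is often limited: messages are short, many are lost, and most pass through a few hubs. We ask how much of the benefit of cooperation survives these limits, and what roles the agents should take to secure it.

The multi-armed bandit is the standard model of the trade-off between exploring and exploiting. An agent repeatedly chooses one of $N$ options with unknown expected rewards, and its regret is the loss relative to always choosing the best one. For fixed reward gaps $\Delta_i$, the optimal regret over $T$ steps has order $\sum_i\Delta_i^{-1}\log T$ \cite{lai,auer}. In the worst case over the gaps it is at least of order $\sqrt{NT}$ for $T\geq N$ \cite{exp3}. So $K$ isolated agents suffer order $K\sqrt{NT}$, whereas the benchmark for a centrally controlled group is $\sqrt{NKT}$.

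The papers \cite{landgren,martinez,dpe,barnea} approach centralized performance using reliable links and messages that carry estimates, instructions or forwarded data. The paper \cite{kolla} allows only the latest choice and reward to be shared, again over reliable links. Its follow-your-leader policy has a $\log T$ coefficient proportional to the domination number of the graph. The paper \cite{jung} shows that an agent who watches a competent learner can keep its own regret bounded, by a constant that depends on the gaps.

Our setting is that of Madhushani and Leonard \cite{source}. The graph is a multi-star with $m$ center agents, and each agent's latest choice and reward are broadcast with probability $p$. The paper \cite{source} gives the center agents enlarged confidence bonuses, and its Theorem~1 states that
\begin{align}
\E(R(T))\leq c_1\sum_{i\neq i^*}\frac{8\sigma_i^2(\xi+1)\log T}{\Delta_i}+O(1),\qquad c_1\geq K-m.\label{eq:old}
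\end{align}
Here $R(T)$ is the group regret, $\xi>1$, $\sigma_i^2$ is a variance proxy, and the last term does not depend on $T$. The paper \cite{imperfect} treats link failures on general graphs. On a multi-star its counterpart of $c_1$ is again at least $K-m$, and it is at least $(1-p)K$ even if messages are forwarded. When the gaps are near $\sqrt{N/T}$, these bounds give no improvement over the rate $K\sqrt{NT}$ of isolated agents.

We keep the communication protocol of \cite{source} and prove two results. Theorem~\ref{thm:upper} replaces $c_1$ by an absolute constant and has a remainder that does not depend on the gaps. The second property is what yields the centralized rate $\sqrt{NKT}$, up to logarithms, for long horizons. Theorem~\ref{thm:minimax} shows that the same rules are minimax optimal up to logarithmic factors, jointly in $K$, $m$, $p$, $N$ and $T$. To our knowledge this rate was not previously known, even for $p=1$. Its dependence on $m$ is a worst-case counterpart of the observation, made from simulations in \cite{source}, that additional center agents help.

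Several of our tools come from earlier work. We use successive elimination \cite{evendar}, divide options among agents as in \cite{hillel,demab}, and let an agent compare its own options with a recommended one as in \cite{chawla}. Signaling through choices appears in \cite{sic,feng}, and the paper \cite{huang} first finds a good option on which to signal, in a model with collisions. The paper \cite{hanna} uses repetition to overcome erasures. The new ingredients are a way to explore while the center agents are too slow to direct the group, and a lower bound showing that its cost is necessary.

Section~\ref{sec:problem} sets up the model and Section~\ref{sec:algo} defines the sampling rules. Section~\ref{sec:performance} proves the upper and lower bounds. Section~\ref{sec:examples} evaluates the rate in examples, and Section~\ref{sec:concl} concludes.

\section{Problem Formulation}\label{sec:problem}

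There are $K\geq2$ agents and $N\geq2$ options. At each time $t$, agent $k$ chooses an option $\varphi_t^k$ and receives a reward, drawn independently across agents and times. Option $i$ has \emph{expected reward} $\mu_i\in[0,1]$ and is sub-Gaussian with variance proxy at most $1$. Any known bounds on the means and variance proxies reduce to these by rescaling. Fix an \emph{optimal option} $i^*$ and let $\Delta_i=\mu_{i^*}-\mu_i$ be the \emph{gap} of option $i$. The \emph{cumulative group regret} is
\[
R(T)=\sum_{k=1}^K\sum_{t=1}^T\Delta_{\varphi_t^k}.
\]
We write $H=\sum_{i\neq i^*}1/\Delta_i$. Then $H\geq1$, and $H=\infty$ if the optimal option is not unique.

The network is a \emph{symmetric multi-star}. Its $m$ \emph{center agents}, among them agent $1$, are pairwise neighbors. Each has $(K-m)/m$ \emph{peripheral agents} with no other neighbor. A center agent together with its peripheral agents is a \emph{star}, so each star has $K/m$ agents.

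After each step, an independent coin with success probability $p\in(0,1]$ is tossed for each agent. On success, the neighbors of that agent observe its choice and reward for that step. Agents cannot influence the coins and cannot send anything else. They know $K$, $m$, $N$, $p$ and their own labels, and they know who sent each broadcast they receive.

The \emph{minimax group regret} $R^*(T)$ is the infimum over strategies of the supremum of $\E(R(T))$ over reward distributions. In this infimum we allow knowledge of $T$ and shared randomness, although our rules use neither.

We will use the quantities
\begin{gather*}
f(n)=\min\{n,\sqrt{Nn}\},\qquad W=\sqrt{NK}+K^{2/3}N^{1/3},\qquad \Gamma=\frac{2KN}{p},\\
\tau=\frac{N}{mp},\qquad t_1=\min\{T,1/p\},\qquad t_2=\min\{T,\tau\},\\
F(T,L)=\min\{HL,\sqrt{NKTL}\},\qquad \Psi(T)=Kf(t_1)+W\sqrt{t_2}.
\end{gather*}
The letters $C$ and $c$ denote positive absolute constants whose values may change from line to line.

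\section{Algorithm}\label{sec:algo}

An agent that averages the rewards it hears misses a fraction $1-p$ of its neighbors' data. We recover these data by letting agents spell out their sample means, using two options $a$ and $b$ as the binary digits. This is cheap when both options are nearly optimal. When only one nearly optimal option remains, there is nothing left to communicate.

A second difficulty is that a center agent addresses its whole star at once. It can name a good option quickly. However, it needs about $\tau$ steps to say which of the roughly $N/m$ options handled by its star have been rejected. Until then, each exploring agent must reject poor options from its own data. Suppose $K\geq N$ and $h$ agents explore each option for $t$ steps. They may lose $Nh\sqrt t$ in total, while the others lose about $K\sqrt{t/h}$ by following the resulting recommendation. These losses balance at $h=(K/N)^{2/3}$. So at first only some agents should explore, and the rest should join once the center agents can direct them.

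We now make this precise. Let $T_{-1}=0$, $T_0=\lceil\Gamma^{12}\rceil$ and $T_r=T_{r-1}^2$ for $r\geq1$. \emph{Phase} $r$ consists of the times $T_{r-1}<t\leq T_r$ and uses the confidence parameter
\[
L=L_r=4\log T_r.
\]
Any procedure still running at time $T_r$ is abandoned. A \emph{slot} is a block of $\lceil L/p\rceil$ consecutive steps.

\begin{definition}{\bf(Local Elimination)}\label{def:local}
Local elimination on a set $B$ of options with $n$ passes is run by one agent, uses fresh samples, and lasts $n|B|$ steps. In pass $j$ the agent samples each remaining option once. It then discards those whose sample mean is more than $2\sqrt{2L/j}$ below the largest one among the remaining options. Spare steps after pass $n$ are spent on a surviving option.
\end{definition}

\begin{definition}{\bf(Signaling)}\label{def:signal}
The agents maintain a common ordered pair $(a,b)$ of options. If $a=b$, they all choose $a$ until the phase ends. If $a\neq b$, an agent sends one bit to its neighbors by choosing $a$ or $b$ throughout a slot. Different agents may send simultaneously, and an agent with no task chooses $a$.

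After running local elimination on all options, agent $1$ can \emph{announce} a first pair in four slots. It takes two distinct survivors $a,b$, or $a=b$ if there is only one, and chooses each for one slot. Every center agent then does the same with these two options.
\end{definition}

We call the pair \emph{$\eps$-good} if $\Delta_a,\Delta_b\leq\eps$, and if $a=b$ implies $\Delta_a=0$.

A set $A$ of options is assigned to agents as follows. Order the agents star by star. If $|A|\leq K$, successive options of $A$ go to successive \emph{teams} of $g=\lfloor K/|A|\rfloor$ consecutive agents. If $|A|>K$, each agent receives at most $\lceil|A|/K\rceil$ successive options, and every team has $g=1$ member. The options given to an agent form its \emph{list}. In both cases at most $2N/m+2$ options have a team that meets a given star, and at most two of these teams extend outside that star.

Learning proceeds in epochs. Besides the pair, the center agents may hold a common \emph{active set} $A$.

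\begin{definition}{\bf(Epoch)}\label{def:epoch}
An epoch with accuracy $\eps\leq1$ uses $s=\lceil512L/\eps^2\rceil$ and has three parts.

\emph{1) Sampling.} If there is no active set, sampling is \emph{blind}. All $N$ options are assigned to teams, and the first $h=\lceil g^{2/3}\rceil$ members of each team are its \emph{explorers}. Each explorer runs local elimination on its list together with $a$, with $n=\lceil s/h\rceil$ passes. This part lasts $n(\lceil N/K\rceil+1)$ steps. An option is a \emph{candidate} if no explorer of its team has discarded it.

If there is an active set $A$, sampling is \emph{directed}. Each center agent sends $|A|$ and the options of $A$ assigned to its star. All team members are explorers and sample each listed option $\lceil s/g\rceil$ times, which takes $\lceil|A|/K\rceil\lceil s/g\rceil$ steps. The candidates are the options of $A$.

In both cases explorers round their sample means to the nearest multiple of $\eps/8$. The \emph{score} of a candidate is the average of the rounded means of its team's explorers. Ties are broken by option index.

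\emph{2) Report.} A \emph{record} holds an option, a sum of rounded means for it, and a flag saying whether it was discarded.

In a \emph{long} report, each peripheral explorer sends a record for each listed option. Each center agent then sends its star's combined record for every option whose team meets the star.

In a \emph{short} report, each peripheral explorer sends records for its two best surviving listed options, or as many as it has. Each center agent then sends records for the two best candidates whose teams lie inside its star. It also sends its star's combined records for the teams that meet the star and extend outside it.

\emph{3) Update.} A candidate is \emph{retained} if its score is within $\eps/4$ of the best score. The new pair consists of the two best retained candidates, or the only one taken twice. The center agents send it to their stars using the old pair. After a long report, the retained candidates become the active set.
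\end{definition}

Messages are padded to fixed lengths, so all agents know when each part ends. An agent that misses a slot, or cannot form or interpret a message, chooses option $1$ until the phase ends.

\begin{definition}{\bf(Heterogeneous Sampling Rules)}\label{def:rules}
Let
\[
\eps_0=\min\{1,6\sqrt{Np}\},\qquad \eps_1=\frac{W}{K\sqrt\tau},\qquad \eps_2=\Gamma^{-2}.
\]

\emph{Phase $0$.} If $Np\geq1$, the first pair is $(1,2)$. Otherwise, every agent runs local elimination on all options with $\lceil L/(Np)\rceil$ passes. Agent $1$ then announces a pair, while agents that are not announcing choose one of their own survivors. Epochs follow with accuracies $\eps_0,\eps_0/2,\ldots$, initially without an active set. Reports are short if $\eps>\eps_1$ and long otherwise. At time $T_0$ each agent draws one of its $T_0$ past choices uniformly at random and keeps it as its \emph{default}.

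\emph{Phase $r\geq1$.} Agent $1$ runs local elimination on all options with $\lceil32L/\eps_2^2\rceil$ passes, but spends the spare steps on its default. It then announces a pair. Until the announcement is complete, agents with no task choose their defaults. If $a\neq b$, agent $1$ sends its set of survivors in $N$ bits, and this becomes the active set. Epochs with long reports follow, with accuracies $\eps_2,\eps_2/2,\ldots$.
\end{definition}

Phase $0$ works at a confidence level that does not depend on $T$. Later phases raise the confidence, and they involve the whole group only at accuracies where signaling is almost free.

\section{Performance Analysis}\label{sec:performance}

We first bound the regret of the rules in Definition~\ref{def:rules} and then prove lower bounds for all strategies. The \emph{cost} of a set of choices is the sum of their gaps.

\begin{lemma}\label{lem:clean}
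With probability at least $1-5/(KT_r)$, the following hold in phase $r$.
\begin{enumerate}
\item[(a)] Every agent hears every neighbor at least once in each slot.
\item[(b)] Every mean of $j$ samples formed by one agent is within $\sqrt{2L/j}$ of the option's expected reward. The same holds for the mean of all $j$ samples of a candidate taken by its team's explorers in an epoch.
\end{enumerate}
\end{lemma}
\begin{proof}
There are at most $K^2T_r$ combinations of sender, receiver and starting time, and each violates (a) with probability at most $e^{-L}$.

For (b), draw an independent reward sequence for each agent, option and possible starting time of a sampling procedure. These sequences have at most $KNT_r^2$ prefixes of length at most $T_r$. When the sampling of an epoch starts, its explorers and their prescribed numbers of samples are determined by the past. Pooling the corresponding prefixes, whether or not they are eventually used in full, gives at most $NT_r$ further means. By the sub-Gaussian tail bound, each mean violates (b) with probability at most $2e^{-L}$.

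The total failure probability is at most $5K^2NT_r^{-2}$, and $K^3N\leq T_r$.
\end{proof}

The complement of this event contributes at most $5$ to the expected regret of the phase. Lemmas~\ref{lem:local}--\ref{lem:sampling} are stated on the event.

\begin{lemma}\label{lem:local}
Consider local elimination on $B$ and let $\Delta_B=\min_{i\in B}\Delta_i$. Options with gap $\Delta_B$ are never discarded, and every survivor of pass $j$ has gap at most $\Delta_B+4\sqrt{2L/j}$. Option $i$ is sampled at most $33L/(\Delta_i-\Delta_B)^2$ times during the passes. The first $t\leq n|B|$ steps cost at most $t\Delta_B+C\sqrt{|B|tL}$.
\end{lemma}
\begin{proof}
The first two claims follow from Lemma~\ref{lem:clean}(b) and the discarding rule. If $i$ is sampled in pass $j+1$, then $j\leq32L/(\Delta_i-\Delta_B)^2$, which gives the third. Hence, if $i$ is sampled $n_i$ times during the passes up to step $t$,
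\[
\sum_{i\in B}(\Delta_i-\Delta_B)n_i\leq\sum_{i\in B}\sqrt{33Ln_i}\leq\sqrt{33|B|tL}.
\]
The spare steps add at most $4t\sqrt{2L/n}\leq4\sqrt{2|B|tL}$ to the excess over $t\Delta_B$.
\end{proof}

\begin{lemma}\label{lem:epoch}
At the start of an epoch with accuracy $\eps$, the pair is $\eps$-good. The active set, if there is one, contains $a$, $b$ and $i^*$, and all its gaps are at most $\eps$. Let $\ell(\eps)=\log(2KN/\eps)$. Signaling in the epoch takes at most $C\ell(\eps)L/p$ steps if the report is short, and at most $C\ell(\eps)L(1/p+\tau)$ steps if it is long. Each such step costs the group at most $K\eps$.
\end{lemma}
\begin{proof}
For the first epoch of a phase, the claims about the pair and the active set follow from Lemma~\ref{lem:local}, or from $\Delta_i\leq1$ when phase $0$ starts with the pair $(1,2)$. Suppose they hold for a given epoch.

An explorer's mean for a surviving option uses at least $s/K$ samples, so it lies in $[-K,K+1]$. No mean is needed for a discarded option. Thus a record fits in $C\ell(\eps)$ bits, and by Lemma~\ref{lem:clean}(a) all bits arrive. A long report gives every center agent all candidates and scores. A short report gives it the two best candidates. Indeed, each of these either has a team that meets several stars, in which case all partial records are sent, or is among the two best inside one star.

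The option $i^*$ is a candidate, by Lemma~\ref{lem:local} for blind sampling and by induction for directed sampling. Each score uses at least $s$ samples, so its sampling error and its rounding error are each at most $\eps/16$. It follows that $i^*$ is retained and that every retained option has gap at most $\eps/4+2\cdot\eps/8=\eps/2$. If only one option is retained, it is $i^*$. This completes the induction.

An epoch has a bounded number of rounds of signaling. In each round, an agent sends the equivalent of at most $C$ records if the report is short and $C(1+N/m)$ records if it is long. The instructions for directed sampling occur only in epochs with long reports. A bit takes at most $2L/p$ steps, during which all agents choose $a$ or $b$.
\end{proof}

Next we bound the cost of sampling, excluding signaling.

\begin{lemma}\label{lem:sampling}
\begin{enumerate}
\item[(a)] Blind sampling with accuracy $\eps$ costs at most $CLW^2/(K\eps)+CK\sqrt L$. Completing it takes at least $4W^2/(K\eps)^2$ steps.
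\item[(b)] In a phase whose first accuracy is $\bar\eps$, all directed sampling up to time $T$ costs at most $CF(T,L)+2K\bar\eps$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $d=\lceil N/K\rceil$ and let $K'$ be the number of explorers. Each explorer's set contains $a$, and agents with no task choose $a$. By Lemma~\ref{lem:local} the cost is at most
\[
K\eps n(d+1)+CK'(d+1)\sqrt{nL}.
\]
If $N>K$, then $h=1$, $n=s$ and $K(d+1)\leq3N$, so this is at most $CNL/\eps$. If $N\leq K$, then $d=1$, $K'=Nh\leq K$ and $n\leq s/h+1$, so it is at most
\[
C\Big(\frac Kh+N\sqrt h\Big)\frac L\eps+CK\sqrt L.
\]
In this case $(K/(2N))^{2/3}\leq h\leq2(K/N)^{2/3}$, so the bracket is at most $CK^{1/3}N^{2/3}$. The cost bound follows from $N+K^{1/3}N^{2/3}\leq W^2/K$. The duration is at least $ds/h$, and in both cases $d/h\geq W^2/(8K^2)$.

(b) During the directed sampling of one epoch the agents make $K\lceil|A|/K\rceil\lceil s/g\rceil\leq2|A|s+K$ choices, all with gap at most $\eps$. The cost is therefore at most $C|A|L/\eps+K\eps$, and the terms $K\eps$ sum to at most $2K\bar\eps$.

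Since $|A|\geq2$, we have $|A|\leq2|A\setminus\{i^*\}|$. Option $i$ is active only while $\eps\geq\Delta_i$, and the sum of $1/\eps$ over those epochs is at most $2/\Delta_i$. This gives the bound $CHL$. Alternatively, let $\eta=\sqrt{NL/(KT)}$. The terms $C|A|L/\eps$ with $\eps>\eta$ sum to at most $CNL/\eta$, and the remaining epochs cost at most $\eta KT$. This gives the bound $C\sqrt{NKTL}$.
\end{proof}

We now add up the costs within each phase.

\begin{lemma}\label{lem:first}
For $T\leq T_0$,
\[
\E(R(T))\leq CF(T,\log(2KNT))+C\Psi(T)\log^2\Gamma.
\]
\end{lemma}
\begin{proof}
Here $L\leq C\log\Gamma$. Write $\Psi=\Psi(T)$. We have $\Psi\geq K$, so it suffices to work on the event of Lemma~\ref{lem:clean}. Since $K\tau\geq N$, we also have $\Psi\geq\sqrt{NKt_2}\geq\min\{N,KT\}$. If $KT\leq N$, the bound $R(T)\leq KT$ suffices, so assume $\Psi\geq N$.

Suppose first that $T\leq1/p$. If $Np\geq1$, then $T\leq N$ and $KT=Kf(t_1)$. If $Np<1$, the initial local elimination lasts at least $T$ steps, and Lemma~\ref{lem:local} gives $R(T)\leq C\sqrt L\,Kf(T)$. Both bounds suffice.

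Now let $T>1/p$. Then $L\leq C\log(2KNT)$ and $K\eps_0/p\leq6Kf(1/p)\leq6\Psi$. By Lemma~\ref{lem:local}, the initial local elimination and the announcement, if they occur, cost at most $CLKf(1/p)$.

An epoch with accuracy $\eps<\eps_0$ follows a completed epoch in which $i^*$ was sampled at least $\eps^{-2}$ times, so $\eps\geq(KT_0)^{-1/2}$. Also $\eps_0\geq\sqrt p$. Hence there are at most $CL$ epochs, and $\ell(\eps)\leq CL$ in each. Long reports have $\eps\leq\eps_1$, and no epoch contributes more than $T$ steps. By Lemma~\ref{lem:epoch} and geometric summation, all signaling costs at most
\[
CL^2\big(K\eps_0/p+K\eps_1t_2\big)\leq CL^2\Psi.
\]

Consider an epoch with blind sampling and accuracy $\eps<\eps_0$ that starts by time $T$. Its predecessor had a short report, so $2\eps>\eps_1$. Its predecessor also completed blind sampling, so $\eps\geq W/(K\sqrt T)$ by Lemma~\ref{lem:sampling}(a). Thus $\eps\geq W/(2K\sqrt{t_2})$, and all blind sampling costs at most
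\[
CL\Big(\frac{W^2}{K\eps_0}+W\sqrt{t_2}\Big)+CKL^{3/2}.
\]
Note that $W^2/K\leq4(N+K)$. If $Np\geq1$, this gives $W^2/(K\eps_0)\leq8\Psi$. If $Np<1$, then $\eps_0\geq\sqrt{Np}$ and $N+K\leq NK$ give $W^2/(K\eps_0)\leq4K\sqrt{N/p}\leq4\Psi$. So blind sampling costs at most $CL^2\Psi$. Lemma~\ref{lem:sampling}(b) covers directed sampling.
\end{proof}

\begin{lemma}\label{lem:later}
For $r\geq1$ and $T>T_{r-1}$, the expected regret incurred in phase $r$ up to time $T$ is at most $CF(T,L_r)$.
\end{lemma}
\begin{proof}
Since $H\geq1$ and $L\leq8\log T$, we have $L\leq CF(T,L)$. Costs of order $L$ are therefore acceptable, including the cost of the failure event in Lemma~\ref{lem:clean}.

The expected sum of the gaps of the $K$ defaults is $\E(R(T_0))/T_0$. By Lemma~\ref{lem:first} and $\Psi(T_0)\leq2\Gamma^2$, this is at most
\[
C\sqrt{\Gamma^{-11}\log\Gamma}+C\Gamma^{-10}\log^2\Gamma\leq C\Gamma^{-5}.
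\]
Each agent uses its default for at most $N\lceil32L\Gamma^4\rceil+8L/p\leq C\Gamma^5L$ steps. So the defaults cost at most $CL$ in expectation.

By Lemma~\ref{lem:local}, the passes of agent $1$ cost at most $\min\{33HL,C\sqrt{NTL}\}$. By Lemma~\ref{lem:epoch}, the announcement, the transmission of the active set and all later signaling cost at most
\[
\frac{CKNL}{p}\sum_{j\geq0}2^{-j}\eps_2\,\ell(2^{-j}\eps_2)\leq\frac{CL\log\Gamma}{\Gamma}\leq CL.
\]
There is no blind sampling. Directed sampling is covered by Lemma~\ref{lem:sampling}(b), since $2K\eps_2\leq1$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $K$ agents on a symmetric multi-star with $m\leq K$ center agents and broadcasting probability $p\in(0,1]$ follow Definition~\ref{def:rules}. There is an absolute constant $C$ such that, for every $T\geq1$,
\begin{align*}
\E(R(T))\leq{}&C\min\Big\{\sum_{i\neq i^*}\frac{\log(2KNT)}{\Delta_i},\ \sqrt{NKT\log(2KNT)}\Big\}\\
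&+C\log^2\Big(\frac{2KN}{p}\Big)\Big(Kf(t_1)+\big(\sqrt{NK}+K^{2/3}N^{1/3}\big)\sqrt{t_2}\Big),
\end{align*}
where $t_1=\min\{T,1/p\}$ and $t_2=\min\{T,N/(mp)\}$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:first} at time $\min\{T,T_0\}$, and Lemma~\ref{lem:later} to each later phase that has begun by time $T$. The parameters $L_r$ of those phases double at each step and are at most $8\log T$. Hence $\sum_{r\geq1}F(T,L_r)\leq CF(T,\log(2KNT))$, where the sum runs over those phases.
\end{proof}

\begin{remark}
The coefficient of $H\log T$ no longer depends on $K$, $m$ or $p$. For unit variance proxies the corresponding coefficient in \eqref{eq:old} exceeds $16(K-m)$. The order $H\log T$ is optimal for unit-variance Gaussian rewards by \cite{lai}, because one player with $KT$ choices can simulate the group. The second line of the bound is free of the gaps and bounded in $T$.
\end{remark}

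We turn to lower bounds. All instances below are Gaussian with unit variance. The first two terms of the rate follow from the classical argument of \cite{exp3}.

\begin{lemma}\label{lem:classical}
We have $R^*(T)\geq f(KT)/8$. If $m<K$, then also $R^*(T)\geq cKf(t_1)$.
\end{lemma}
\begin{proof}
Consider one player with $n$ choices and let $\eta=\frac12\min\{1,\sqrt{N/n}\}$. In instance $0$ all means are $1/2$, and in instance $i$ the mean of option $i$ is raised by $\eta$. If $n_i$ counts the choices of $i$, Pinsker's inequality gives $\E_i(n_i)\leq\E_0(n_i)+\frac12n\eta\sqrt{\E_0(n_i)}$. The average over $i$ is at most $n/N+n/4\leq3n/4$. So the regret, averaged over instances $1,\ldots,N$, is at least $\eta n/4=f(n)/8$. Taking $n=KT$ proves the first claim.

For the second, take $n=\lceil t_1/2\rceil$. With probability at least $1-p(n-1)\geq1/2$, a given peripheral agent hears nothing before its $n$th choice. This event depends only on the coins, and conditionally on it the agent is a single player. Its regret averaged over the $N$ instances is thus at least $f(n)/16$. The instances are the same for all $K-m\geq K/2$ peripheral agents, so we can sum over them.
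\end{proof}

The third term needs a different argument. The center agents may learn a great deal from their neighbors, but they have few broadcasts with which to steer them. We exploit this through a union bound over transcripts, a standard device in communication complexity.

\begin{lemma}\label{lem:bottleneck}
Let $c_0=10^{-5}$. Suppose that $K\geq N$ and that the integer $t\in[1,T]$ satisfies $\max\{m,mpt\}\log(2N)\leq c_0N$. Then
\[
R^*(T)\geq cK^{2/3}N^{1/3}\sqrt{t/\log K}.
\]
\end{lemma}
\begin{proof}
The hypothesis implies $N\geq10^5$ and $m\leq N$. Fix a strategy, consider its first $t$ steps, and set
\[
\delta=(8t\log K)^{-1/2},\qquad u=256\,t\,(K/N)^{2/3}.
\]
Draw $\theta$ uniformly from $\{0,1\}^N$ and let $\mu_i=\frac12-\delta\theta_i$. We call $\theta_i$ the \emph{type} of option $i$. Write the reward of agent $k$ at time $j$ as $\mu_{\varphi_j^k}+\zeta_j^k$, with independent standard normal $\zeta_j^k$.

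\emph{Step 1: Scripts.} Let $Z$ consist of all randomization used by the strategy, all coins, and the noise variables of the center agents. It is independent of $\theta$ and of the peripheral agents' noise. It determines the number $J$ of broadcasts by center agents, and $J\leq8mpt$ with probability at least $7/8$. Fix such a value of $Z$.

A \emph{script} $\pi$ assigns to each of these $J$ broadcasts an option and a mean in $\{\frac12,\frac12-\delta\}$. There are at most $(2N)^J\leq e^{8c_0N}$ scripts. Together with $Z$, a script specifies every message heard by a peripheral agent.

For each script, run every peripheral agent in isolation, feeding it the scripted messages and giving it rewards generated from $\theta$ and its own noise. For a set $D$ of options, let $Y_k(\pi,D)$ count the choices of peripheral agent $k$ in $D$, and let $Y(\pi,D)=\sum_kY_k(\pi,D)$. Given $Z$ and $\theta$, the summands are independent and lie in $[0,t]$. If $\Pi$ is the script that occurs in the actual network, then by induction on time $Y(\Pi,D)$ is the actual number of peripheral choices in $D$.

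Let $w(\pi,D)$ be the expectation of $Y(\pi,D)$, given $Z$, when the isolated agents' own rewards all have mean $1/2$. It is additive in $D$ and does not depend on $\theta$.

\emph{Step 2: A script nearly determines the counts.} Fix $\theta$, $\pi$ and $k$. Let $P$ and $P'$ be the laws of the isolated trajectory under $\theta$ and under equal means, in either order. Under $P$,
\[
\log\frac{dP}{dP'}=\sum_{j=1}^t\big(v_j\zeta_j^k+v_j^2/2\big),
\]
where $v_j$ is predictable and $|v_j|\leq\delta$. The sum of the terms $v_j\zeta_j^k$ is sub-Gaussian with variance proxy $\delta^2t$, and $\log2-\delta^2t/2\geq1/2$. Therefore
\[
P(dP/dP'>2)\leq e^{-1/(8\delta^2t)}=1/K,
\]
so $\E_P(Y_k)\leq2\E_{P'}(Y_k)+t/K$. Summing over $k$ shows that $y=\E(Y(\pi,D)\mid Z,\theta)$ satisfies $(w-t)/2\leq y\leq2w+t$, where $w=w(\pi,D)$.

For $x\in[0,1]$ we have $e^x\leq1+2x$ and $e^{-x}\leq1-x/2$. By independence and Markov's inequality, each of the events $Y\geq2y+Nt$ and $Y\leq y/2-Nt$ has conditional probability at most $e^{-N}$. Since $2\cdot2^Ne^{8c_0N}e^{-N}\leq1/8$, with conditional probability at least $7/8$,
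\begin{align}
\tfrac14w(\pi,D)-2Nt\leq Y(\pi,D)\leq4w(\pi,D)+2Nt\quad\text{for all }\pi,D.\label{eq:counts}
\end{align}

\emph{Step 3: No script separates the types.} Call $i$ \emph{heavy} for $\pi$ if $w(\pi,\{i\})\geq u$, and \emph{light} otherwise. Let $D(\pi)$ be the larger of the two classes, taking the heavy class in a tie. It has at least $N/2$ elements and does not depend on $\theta$. By Hoeffding's inequality, it contains at least $N/8$ options of each type except with probability $2e^{-N/16}$. This holds for all scripts at once except with probability $2e^{8c_0N-N/16}\leq1/8$.

Now let $Z$ be random again. With probability at least $5/8$ the events of Steps 1--3 all hold, and then one of two cases occurs.

(i) The class $D(\Pi)$ is heavy. Its options of type $1$ have gap $\delta$. By \eqref{eq:counts} they are chosen at least $Nu/32-2Nt\geq Nu/64$ times.

(ii) The class $D(\Pi)$ is light. By \eqref{eq:counts}, all agents together choose its options at most $4Nu+2Nt+mt\leq5Nu$ times. Hence at least $N/16$ options of type $0$ are each chosen at most $80u$ times.

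\emph{Step 4: Both cases are costly.} One of the cases has probability at least $1/4$. If it is (i), then some $\theta$ has
\[
\E(R(t))\geq\delta Nu/256\geq cK^{2/3}N^{1/3}\sqrt{t/\log K}.
\]

If it is (ii), averaging gives a vector $\theta$ and an option $i$ of type $0$ such that, under $\theta$, the event $\mathcal A$ that the group chooses $i$ at most $80u$ times has probability at least $1/64$. Raise $\mu_i$ by $\eta=1/(600\sqrt u)$. Generate the rewards of option $i$ from a single sequence, read in order of time and agent index. The event $\mathcal A$ depends on this sequence only through its first $\lfloor80u\rfloor$ entries. By Pinsker's inequality its probability changes by at most $\sqrt{20u\eta^2}\leq1/128$.

In the new instance every other option has gap at least $\eta$. Moreover $80u\leq Kt/2$, because $K\geq N\geq10^5$. So in this instance
\[
\E(R(t))\geq\eta Kt/256\geq cK^{2/3}N^{1/3}\sqrt t.
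\]
Since $R(T)\geq R(t)$, the lemma follows.
\end{proof}

\begin{theorem}\label{thm:minimax}
Consider a symmetric multi-star with $m<K$, and let $p\in(0,1]$, $N\geq2$ and $T\geq1$. Define
\[
\rho=\min\Big\{KT,\ \sqrt{NKT}+Kf(t_1)+K^{2/3}N^{1/3}\sqrt{t_2}\Big\}.
\]
Then
\[
\frac{c\,\rho}{\log(2KN)}\leq R^*(T)\leq C\rho\log^2\frac{2KNT}{p},
\]
and the rules of Definition~\ref{def:rules} achieve the upper bound for all $T$ simultaneously.
\end{theorem}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper}, $t_2\leq T$ and $R(T)\leq KT$.

For the lower bound let $V=K^{2/3}N^{1/3}\sqrt{t_2}$. Then $\rho\leq f(KT)+Kf(t_1)+\min\{KT,V\}$, and Lemma~\ref{lem:classical} handles the first two terms. For the third there are three cases.

If $K\leq N$, then $V\leq\sqrt{NKT}$, so $\min\{KT,V\}\leq f(KT)$.

If $K>N$ and $m\log(2N)>c_0N$, then $t_2\leq t_1\log(2N)/c_0$. Since $f(t_1)\geq\sqrt{t_1}$, we get $V\leq K\sqrt{t_2}\leq CKf(t_1)\sqrt{\log(2N)}$.

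In the remaining case $c_0\tau/\log(2N)\geq1$. The integer $t=\min\{T,\lfloor c_0\tau/\log(2N)\rfloor\}$ satisfies the hypothesis of Lemma~\ref{lem:bottleneck}, and $t\geq ct_2/\log(2N)$. That lemma gives $R^*(T)\geq cV/\log(2KN)$.
\end{proof}

\begin{remark}
Our rules use only the choices that are broadcast, whereas the lower bounds allow agents to use the broadcast rewards too. So the rewards improve worst-case regret by at most logarithmic factors. Theorem~\ref{thm:upper} also holds, with the same proof, if links fail independently of one another. Lemma~\ref{lem:bottleneck} does use the fact that one coin governs all links out of a center agent.
\end{remark}

\begin{remark}
Compared with \cite{source}, we assume a known range for the means, use one bound for all variance proxies, and let agents know $K$, $m$ and their labels. The constant $C$ is large, so \eqref{eq:old} may be numerically smaller for small groups. Our rules also reveal sample means to anyone who watches the choices. They are intended for settings where the protocol reflects limited or unreliable links, and they offer no privacy guarantee.
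\end{remark}

\section{Illustrative Results}\label{sec:examples}

In this section we evaluate the rate of Theorem~\ref{thm:minimax} in two regimes. The values are computed from the formula, not simulated, and logarithmic factors are ignored.

First let $N$ be fixed and $T\geq1/p$. Then $\rho$ has order $\sqrt{KT}+K/\sqrt p$ for every $m<K$. The group therefore matches a central controller exactly when $pT$ is at least of order $K$. In that range, the loss of a fraction $1-p$ of all messages has no effect on the rate.

Next consider many options and many more agents, with $K=N^2$ and $T=N$. Isolated agents have worst-case group regret of order $N^3$, and \eqref{eq:old} guarantees nothing better. A central controller achieves $N^2$. Table~\ref{tab:rates} shows the minimax rate on the network.

\begin{table}[h]
\centering
\caption{Minimax group regret for $K=N^2$ and $T=N$.}
\label{tab:rates}
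\begin{tabular}{cccl}
\hline
$m$ & $p$ & $\rho$ & Limiting factor\\
\hline
$1$ & $1$ & $N^{13/6}$ & too few center agents\\
$N^{1/6}$ & $1$ & $N^{25/12}$ & too few center agents\\
$N^{1/3}$ & $1$ & $N^{2}$ & centralized rate\\
$1$ & $N^{-1/12}$ & $N^{13/6}$ & too few center agents\\
$1$ & $N^{-1/2}$ & $N^{5/2}$ & waiting for the first broadcast\\
\hline
\end{tabular}
\end{table}

The first row shows that a star with perfect links can be polynomially worse than a central controller, although its diameter is two. The next two rows show that adding center agents closes the difference. The last two show that, on the star, lost broadcasts begin to matter only when $p$ falls below $N^{-1/6}$.

\section{Conclusions}\label{sec:concl}

We have given heterogeneous sampling rules for multi-star networks whose $\log T$ coefficient does not grow with the group and whose remainder does not depend on the reward gaps. Together with the lower bounds, they determine the minimax group regret up to logarithmic factors. The rate is the sum of three costs: learning the options, waiting for a first broadcast, and directing many agents through few center agents.

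Two questions remain open. One is whether the logarithmic factors can be removed. The other is what replaces the quantity $N/(mp)$ on a general graph, or when links fail independently.

\end{document}
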